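# What a Perfect Fit Certifies About a Sampled Information Cascade

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to correct for missing data in an information cascade is to fit a balanced $k$-tree to the observed fragments and report the properties of the fitted tree. Suppose that the fit is perfect, in that the sample passes the most demanding goodness-of-fit test. How deep, and how narrow, can the complete cascade still be?

We answer this question for influence cascades ($k=1$). The branching factor $b\ge2$ and the sample ratio $\sigma$ are fixed and known, the model size $n$ grows, and the sample is an unlabeled graph. If $\sigma b>1$, the fit certifies width $\Theta(n)$. If $\sigma b<1$, it certifies only width $\Theta(n^\beta)$, where $\beta=\log b/\log(1/(\sigma^2b))<1$. The model has logarithmic depth, but for every $\sigma<1$ the best certifiable bound on the depth is a positive power of $n$. We determine its exponent, which passes through three regimes. For $b=2$ and 90% missing data, a cascade of width about $n^{0.18}$ and depth about $n^{0.82}$ has a sample arbitrarily close in total variation to that of the balanced tree. A construction of this kind exists for every $k$ below the percolation threshold.

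## 1 Introduction

When a message passes from user to user, the record of who passed it to whom is a tree, called a *cascade*. An analyst rarely sees all of it. If Carol forwards a link to Dave, Dave forwards it to Erin, and Dave's account is private, then Carol and Erin appear unrelated. With most accounts hidden, a large cascade is seen as a collection of small fragments.

Sadikov, Medina, Leskovec and Garcia-Molina [12] proposed to find a balanced model, the $k$-tree, whose sample resembles these fragments, and to read size, depth and width off the model. Their premise is that a cascade and a model that agree when sampled also agree when complete. We examine this premise in the most favorable case, where the analyst may apply any statistical test and the sample passes it.

**Why study a perfect fit?** A poor fit warns the analyst, while a misleading good fit does not. The method is used at low sample ratios: a study of WhatsApp applies it with $\sigma=0.02$ to estimate breadth and depth [14]. In [12], poor width estimates on retweet cascades were attributed to imbalance, and one might hope that a better diagnostic would always detect imbalance. We show that there are extreme imbalances that no diagnostic detects, and we find how extreme they can be.

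**Related work on sampled graphs.** The closest statistical work is by Frank [6] and Klusowski and Wu [9, 10], who estimate component and motif counts from a node sample. The lower bounds in [9, 10] compare two graphs, both chosen by the adversary, that are built from small gadgets with matching subgraph counts. Here one graph is prescribed, both are connected, and depth and width are not sums of local terms.

Chierichetti, Kleinberg and Liben-Nowell [3] study trees in which each sampled node reveals its path to the root, so its depth is observed. Reconstruction from subgraph traces [7, 11] uses many samples of one graph, while we have a single sample. Arias-Castro [1] studies the largest percolation cluster of a finite balanced tree. Our notion of certification is in the spirit of Donoho's one-sided inference [5]. We know of no earlier bounds on the depth or width of cascades whose samples imitate a $k$-tree.

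**Outline.** Section 2 states the problem and the main theorem. Section 3 decomposes a sample into independent pieces. Section 4 constructs cascades that imitate the model, and Section 5 gives tests showing that these constructions have the optimal exponents.

## 2 Problem Statement

Fix integers $b\ge2$ and $k\ge1$, a sample ratio $\sigma\in(0,1)$, and a level $\varepsilon\in(0,1/4)$. Put $q=1-\sigma$. Let $B$ be the balanced $b$-ary tree of height $h$, with $n=(b^{h+1}-1)/(b-1)$ nodes. Throughout, $h$ is large, and $c,C$ denote positive constants that depend only on the fixed parameters.

For a finite rooted tree $T$, add an edge to each node from each of its $k$ nearest ancestors. For $T=B$ this gives the $k$-tree $\Gamma(b,h,k)$ of [12]. Each node is *observed* independently with probability $\sigma$ and is otherwise *missing*. The sample $S(T)$ is the directed graph induced on the observed nodes, up to isomorphism. Its components are *fragments*, and $+$ denotes disjoint union. The *depth* of $T$ is the largest distance from its root. Its *width* is the largest number of nodes on one level.

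A possibly randomized test is *valid* if it accepts $S(B)$ with probability at least $1-\varepsilon$. A tree $T$ *passes* if $S(T)$ is accepted with probability at least $1/2$. We place no restriction on the size or degrees of $T$. Counting the observed nodes already certifies $|T|=n\pm O(\sqrt n)$. The best guarantees for width and depth are

$$W^*=\sup_{\text{valid tests}}\ \inf_{T\text{ passes}}\operatorname{width}(T),\qquad D^*=\inf_{\text{valid tests}}\ \sup_{T\text{ passes}}\operatorname{depth}(T).$$

Let $\eta$ be the smallest solution in $[0,1]$ of $\eta=q+\sigma\eta^b$, and put $\tau=\sigma\eta^{b-1}$. The extinction probability $\eta$ equals 1 for $\sigma\le1/b$ and then decreases continuously to 0. Hence $\sigma=\eta^{b-1}$ has a unique solution $\sigma_*\in(1/b,1)$, and $\sigma^2<\tau$ exactly when $\sigma<\sigma_*$. Define

$$\beta=\begin{cases}\dfrac{\log b}{\log(1/(\sigma^2b))}&\sigma<1/b,\\[2mm]1&\sigma\ge1/b,\end{cases}\qquad\gamma=\begin{cases}1-\beta&\sigma\le b^{-3/2},\\1/2&b^{-3/2}\le\sigma\le\sigma_*,\\\log\sigma/\log\tau&\sigma\ge\sigma_*.\end{cases}$$

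**Theorem 1** *Let $k=1$.*

1. *If $\sigma\ne1/b$, then $W^*=\Theta(n^\beta)$. If $\sigma=1/b$, then $cn/\log^2n\le W^*\le n$.*
2. *For every $\sigma$, $D^*=n^{\gamma+o(1)}$. If $\sigma<\sigma_*$ and $\sigma\ne b^{-3/2}$, then $D^*=\Theta(n^\gamma)$.*

| $\sigma$ | 0.1 | 0.25 | 0.4 | 0.6 | 0.7 | 0.9 |
|---|---|---|---|---|---|---|
| width exponent $\beta$ | 0.177 | 1/3 | 0.608 | 1 | 1 | 1 |
| depth exponent $\gamma$ | 0.823 | 2/3 | 1/2 | 1/2 | 0.296 | 0.046 |

Table 1: Exponents for $b=2$, where $\sigma_*=(\sqrt5-1)/2$.

**Methodology.** We imitate $B$ in two ways. The first keeps its bottom $\beta h+O(1)$ levels and rearranges everything above them. The second attaches a long tail whose fragments resemble branching processes that died out. In both cases we bound the total variation distance, written TV, between the entire samples. Three explicit tests then give the matching bounds.

## 3 Cascade Model

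Regard a tree with out-degrees at most $b$ as the top part of the infinite $b$-ary tree, and toss a sampling coin at every node of the latter. Call a node *free* if none of its $k$ nearest ancestors is observed. The root is free, and freeness is independent for nodes at distance more than $2k$.

The *piece* of a free node $v$ consists of $v$ and the descendants reached from $v$ without entering another free node. Its *shape* is its isomorphism class, with nodes marked as observed or missing. If $v$ is missing, its piece is $\{v\}$ and is called *empty*. Otherwise, the observed nodes of the piece that lie in the finite tree form exactly one fragment.

Exposing a piece reveals only its own coins. Thus pieces exposed from the top down are i.i.d., and each is uniformly embedded given its shape.

Let $\lambda\in(0,1)$ solve $\sum_{t=1}^k\sigma q^{t-1}\lambda^{-t}=1$, and put $\mu=b\lambda$. For $k=1$ we have $\lambda=\sigma$. Let $Z_r$ be the number of nodes at depth $r$ in a piece. Call a piece *$j$-forked* if two distinct nodes of equal depth each have a descendant at distance $j$ in the piece.

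**Lemma 1** *If $\mu<1$, then $EZ_r\le EZ_r^2\le C\mu^r$, and a piece is $j$-forked with probability at most $C\mu^{2j}$.*

**Proof:** Let $a_r$ be the probability that a string of $r$ nodes has no $k$ consecutive missing ones. For $r\ge k$ we have $a_r=\sum_{t=1}^k\sigma q^{t-1}a_{r-t}$, so $a_r\le\lambda^{r-k}$ by induction. The path above any node of a piece has no such run. Summing over the depth $t$ of the last common ancestor of two nodes gives $EZ_r^2\le C\sum_{t\le r}\mu^{t+2(r-t)}\le C\mu^r$.

In a $j$-forked piece, some node has two children that each have a descendant at distance $j$. The expected number of such nodes is at most $C\sum_t\mu^{t+2j}$. ■

**Lemma 2** *(a) For integers $m_0,m_1,a_0,a_1\ge0$, variables $R_s\sim\mathrm{Bin}(m_s,\sigma)$ can be coupled so that $R_0-a_0=R_1-a_1\ge0$, except with probability*
$$C\,\frac{|m_0-m_1|+a_0+a_1}{\sqrt{m_0+1}}.$$
*(b) Among $N$ given nodes of $B$, at least $q^kN/2$ are free, except with probability $C/N$.*

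**Proof:** The law $\mathrm{Bin}(m,\sigma)$ is unimodal with atoms at most $C/\sqrt{m+1}$. Shifting it by one, or adding a trial, changes it by at most this amount in TV. The same atom bound controls $\Pr(R_0<a_0)$. This proves (a) when $|m_0-m_1|\le m_0/2$, and otherwise the bound is trivial. Part (b) follows from Chebyshev's inequality. ■

**The matching step.** Suppose that two samplings, sides $s=0,1$, have $m_s$ free nodes at the same height, and that side $s$ holds a list $A_s$ of nonempty shapes. Draw $R_0,R_1$ by Lemma 2 with $a_s=|A_s|$. Extend both lists by one common fresh i.i.d. sequence of nonempty shapes. On side $s$, give the first $R_s$ shapes to distinct, uniformly chosen free nodes, embed them uniformly, and give the other free nodes empty pieces. When the coupling succeeds, the two sides receive the same nonempty shapes apart from $A_0$ and $A_1$.

## 4 Cascades That Imitate the Model

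### 4.1 Rearranging the Top

Cut $B$ into its $M=b^{h-j}$ balanced subtrees of height $j$, called *blocks*. A *$j$-rearrangement* is obtained from any tree with $M$ leaves and all other out-degrees equal to $b$, by replacing each leaf with a block. It has $n$ nodes. The nodes outside the blocks form the *crown*.

**Theorem 2** *Let $k\ge1$ and $b\lambda<1$. Every $j$-rearrangement $T$ satisfies*
$$\mathrm{TV}(S(T),S(B))\le C\big(n(b\lambda^2)^j\big)^c.$$

The crown may have far more than $\sqrt n$ nodes, so we cannot simply hide its fragments in the sampling noise. We first show that the two crowns produce the same fragments up to $O(\sqrt M)$ exceptions. We then hide the exceptions a few levels lower.

**Proof:** Put $x=\sqrt M\mu^j$, so that $x^2=\Theta(n(b\lambda^2)^j)$. Let $L=\lfloor\log x/(2\log\mu)\rfloor$ and $i_0=j-L$. We may assume that $x$ is small enough that $L\ge1$. Since $x\ge\mu^j$, we have $L\le j/2$. Call $B$ side 0 and $T$ side 1.

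*Step 1: Shared stacks.* The *rank* of a block node is its height. For a crown node, draw an independent uniform downward ray. Its rank is the number of steps the ray takes to reach a leaf, which exceeds $j$.

For each $i>i_0$, prepare an infinite stack of i.i.d. shapes, as in the stack constructions of [4, 13]. Both sides read the same stacks from the beginning. Each side processes its free crown nodes from the top down, and then its free block nodes of heights $j,\dots,i_0+1$. A free node of rank $i$ takes that side's next entry from stack $i$.

At a block node, embed the shape uniformly. At a crown node, choose a deepest node $z$ of the shape, and embed the shape uniformly subject to $z$ lying on the ray. The ray is uniform and independent of the shape, so the resulting embedding is uniform. Each side therefore has the correct law.

Suppose a shape that is not $j$-forked is placed at a crown node of rank $i$. We claim that *its nodes outside the finite tree are exactly those of depth greater than $i$ in the shape*.

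If a node $y$ is outside, its path passes through a block root $u$, say at depth $r$, and $y$ has depth greater than $r+j$. So does $z$. As the shape is not forked, $u$ is an ancestor of $z$. Thus $u$ is on the ray and $i=r+j$. Conversely, if $y$ has depth greater than $i$, then $y$ and $z$ have the same ancestor at depth $i-j$. This ancestor is a block root, so $y$ is outside. This proves the claim.

Consequently, an entry used by both sides gives the same fragment on both, unless a crown piece is forked. By Lemma 1, the latter event has probability at most $CM\mu^{2j}=Cx^2$.

Let $\Delta_i$ be the number of entries of stack $i$ used by side 0, minus the number used by side 1. Call an entry *surplus* if exactly one side uses it.

*Step 2: Stacks $i>j$.* Let $p_v(i)$ be the probability that crown node $v$ has rank $i$. Each leaf of depth at least $i$ has one ancestor at distance $i$, whose ray reaches that leaf with probability $b^{-i}$. There are $b^h$ leaves, and at most $b^i$ of them have depth less than $i$. So, whatever the crown,
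$$\max(0,b^{h-i}-1)\le\sum_vp_v(i)\le b^{h-i}.$$

The number of entries that a side takes from stack $i$ is $\sum_v\mathbf 1[v\text{ free}]\,p_v(i)$ plus a centered martingale of variance at most $b^{h-i}$. By local dependence, the sum also has variance $O(b^{h-i})$. All but $O(1)$ nodes are free with probability exactly $q^k$. Hence the means on the two sides differ by at most $\min(1,b^{h-i})$, apart from terms whose sum over $i$ is $O(1)$. Therefore
$$\sum_{i>j}E|\Delta_i|\le C+C\sum_{i>j}b^{(h-i)/2}\le C\sqrt M.\tag{1}$$

*Step 3: Stacks $i_0<i\le j$.* For $0\le i\le j$, count the block nodes of height $i$ that lie in crown pieces. Let $y_i$ be this count on side 0 minus the count on side 1.

The contribution of one block depends only on its coins and those of the $k$ nearest ancestors of its root. It has bounded second moment, by the computation in Lemma 1. It is independent of all but $O(1)$ other contributions. Its mean is the same for all blocks, except the $O(1)$ blocks rooted at depth less than $k$. Thus
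$$E|y_i|\le C\sqrt M.\tag{2}$$

Write $EZ_r=b^ru_r$. Both sides have $b^{h-i}$ block nodes of height $i$, each in exactly one piece. Subtracting the two counts gives, for $i_0<i\le j$,
$$\sum_{r=0}^{j-i}b^ru_r\Delta_{i+r}=-e_i,\qquad e_i=y_i+\sum_{r=1}^{j-i}\zeta_{i+r,r}.\tag{3}$$
Here $\zeta_{i',r}$ is the sum of $Z_r-EZ_r$ over the surplus entries of stack $i'$, multiplied by the sign of $\Delta_{i'}$. The numbers of free nodes at height $i'$ are independent of stack $i'$. Hence $E\zeta_{i',r}^2\le C\mu^rE|\Delta_{i'}|$.

The system (3) has a short inverse. A node at distance $t$ below a free node is free with probability $\varphi_t=q^{\min(t,k)}$. Splitting a path at its last free node gives $\sum_{t=0}^r\varphi_tu_{r-t}=1$. So the sequence $\psi_t=\varphi_t-\varphi_{t-1}$, with $\varphi_{-1}=0$, is the convolution inverse of $u$. It vanishes for $t>k$, and therefore
$$\Delta_i=-\sum_{t=0}^{\min(k,j-i)}b^t\psi_te_{i+t}.$$
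With $A=\max_{i_0<i\le j}E|\Delta_i|$, we obtain $A\le C\sqrt M+C\sqrt A$, so $A\le C\sqrt M$. Together with (1), this shows that the expected number of surplus entries is at most $CL\sqrt M$.

*Step 4: Placing the surplus.* Imagine running side $s$ first. The entries then newly uncovered by the other side, in order, form an i.i.d. sequence up to a stopping time. The underlying sequence is independent of the run of side $s$. Let $A_s$ list the nonempty entries among those uncovered. Then $A_s$, extended by fresh nonempty shapes, is i.i.d. and independent of the past of side $s$.

We may therefore apply the matching step at height $i_0$ with the lists $A_0,A_1$, and both marginal laws are preserved. At each lower height, we apply it with empty lists.

Let $\Sigma$ be the total number of nodes in surplus shapes. Wald's identity and Lemma 1 give $E\Sigma\le CL\sqrt M$. They also show that some surplus shape has depth greater than $i_0$ with probability at most $CL\sqrt M\mu^{i_0}=CLx\mu^{-L}$.

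As long as the matching steps succeed, the numbers of free nodes at height $i\le i_0$ differ by at most $|y_i|+2\Sigma$. Indeed, apart from crown pieces, only the original and the new placements of surplus shapes fail to cancel. By (2) and Lemma 2, some matching step fails with probability at most
$$C\sum_{i\le i_0}\Big(L\sqrt M\,b^{-(h-i)/2}+b^{-(h-i)}\Big)\le CLb^{-L/2}.$$

Outside the exceptional events, every nonempty surplus shape appears uncut on both sides, and all other fragments agree. Hence
$$\mathrm{TV}(S(T),S(B))\le C\big(x^2+Lx\mu^{-L}+Lb^{-L/2}\big)\le Cx^c,$$
since $\mu^{-L}\le x^{-1/2}$. ■

**Corollary 1** *Let $k\ge1$, $b\lambda<1$ and $\beta_k=\log b/\log(1/(b\lambda^2))<1$. For each fixed $\delta>0$ there is a tree $T$ with $n$ nodes, width $O(n^{\beta_k})$ and depth $\Omega(n^{1-\beta_k})$, such that $\mathrm{TV}(S(T),S(B))\le\delta$.*

**Proof:** Take $j$ to be $\lceil\beta_kh\rceil$ plus a large constant. Let the crown be a path of $(M-1)/(b-1)$ nodes. Each level contains at most $b$ block roots, so the width is $O(b^j)$. ■

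### 4.2 Attaching a Tail

From now on $k=1$. The *cluster* of a node is the set of nodes reached from it by fully observed downward paths. It is empty if the node is missing. Let $\Pi$ be the law of the cluster of an observed node in the infinite tree.

Let $B'$ be the subtree of the first child of the root of $B$. Let $X$ be the union of the fragments whose tops lie in $B'$. Let $\mathcal O$ record, with their positions, all pieces whose tops lie outside $B'$. We first bound the cost of adding one fragment.

**Lemma 3** *Let $F$ be a random fragment, independent of $(X,\mathcal O)$, with law $Q\le\rho\Pi$, depth at most $i$, and at most $f$ nodes. Then*
$$\mathrm{TV}\big((X+F,\mathcal O),(X,\mathcal O)\big)\le Cf\sqrt{\rho b^i/n}.$$

**Proof:** Since $\rho\ge1$, we may assume $i<h$. Run two samplings of $B$ with identical pieces outside $B'$ and above height $i$. At height $i$ in $B'$, use Lemma 2 to couple the numbers of nonempty pieces so that $R_0=R_1+1\ge cb^{h-i}$. This fails with probability at most $C\sqrt{b^i/n}$.

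Given $R_0=R$, insert $F$ at a uniform position in the list of clusters of side 1. The resulting list $(G_1,\dots,G_R)$ has density $R^{-1}\sum_t(dQ/d\Pi)(G_t)$ with respect to $\Pi^R$. This density has variance at most $\rho/R$. So the list can be coupled to equal that of side 0, except with probability $\sqrt{\rho/R}$.

At lower heights in $B'$, use matching steps with empty lists. While they succeed, the numbers of free nodes differ by at most $bf$. Their total failure probability is at most $Cf\sqrt{b^i/n}$. ■

**Theorem 3** *Let $k=1$. Fix $\delta>0$ and $0<a\le1/2$ with $\sigma<\tau^a$. There is a random tree $T$, always of depth at least $cn^a$, such that $\mathrm{TV}(S(T),S(B))\le\delta$. Here the law of $S(T)$ is averaged over $T$.*

**Proof:** We use a finite-depth form of the classical conditioning of a branching process on extinction [2]. Let $\eta_t$ be the probability that a cluster in the infinite tree has at most $t$ levels. Then $\eta_0=q$ and $\eta_t=q+\sigma\eta_{t-1}^b$, and $\eta_t$ increases to $\eta$. Fix $J$ such that $\tau_J=\sigma\eta_J^{b-1}$ satisfies $\sigma<\tau_J^a$.

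Define random trees $U_t$ as follows. The tree $U_0$ is empty. With probability $\eta_{t-1}^b/\eta_t\le1$, the tree $U_t$ is a node carrying $b$ independent copies of $U_{t-1}$, and otherwise it is empty. By induction, the top cluster of a sampled $U_t$ is distributed as a cluster in the infinite tree conditioned to have at most $t$ levels.

The *tail* $U$ is a path of $D$ nodes, each carrying $b-1$ independent copies of $U_J$. Form $T$ by hanging $U$ from a leaf $w$ of $B$ outside $B'$.

*Fragments along the path.* Given the coins on the path, the maximal observed runs give independent fragments. Let $Q_\ell$ be the law for a run of $\ell$ nodes. We compare it with $\Pi$.

In the infinite tree with observed root, take a node $z$ of depth $\ell$. Let $E_z$ be the event that $z$ is missing, its ancestors are observed, and the clusters of their $(b-1)\ell$ children off the path to $z$ have at most $J$ levels. Then $\Pr(E_z)=(q/\sigma)\tau_J^\ell$, and given $E_z$ the root cluster has law $Q_\ell$.

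On $E_z$, all cluster nodes of depth $\ell-1$ descend from one node of depth $\max(0,\ell-1-J)$. So at most $b^{J+1}$ of these events occur together. Summing over the $b^\ell$ choices of $z$ gives
$$Q_\ell\le C(b\tau_J)^{-\ell}\,\Pi.$$

By Lemma 3, one such fragment costs at most $\min\{1,C\ell(n\tau_J^\ell)^{-1/2}\}$ in TV. The expected number of runs of length $\ell$ is at most $D\sigma^\ell$. Adding the fragments one at a time and using $\min(1,y)\le y^{2a}$, we bound their total cost by
$$CDn^{-a}\sum_\ell\ell(\sigma/\tau_J^a)^\ell\le CDn^{-a}.$$

*Other fragments.* The sample of $U$ has at most $CD$ other fragments. They come from a fixed finite list, and each has positive $\Pi$-probability. We remove them first, conditioning on the whole sampled tail, at a cost of at most $CD/\sqrt n$ by Lemma 3. Altogether,
$$\mathrm{TV}(S(B)+S(U),S(B))\le CDn^{-a}.$$

*The junction.* We have $S(T)+F_1+F_2=S(B)+S(U)+F_3$. If $w$ and the top of $U$ are both observed, then $F_1,F_2$ are their fragments and $F_3$ is the merged fragment. Otherwise all three are empty.

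These three fragments, and everything in $S(T)$ outside $X$, are determined by $\mathcal O$ and the sampled tail. The sizes of the $F_t$ are tight uniformly in $h$ and $D$, because observed runs above $w$ and along the tail have geometric tails. For any fixed finite list of fragments, Lemma 3 shows that adding $F_t$ costs at most $O(n^{-1/2})$ plus the probability that $F_t$ is outside the list. Hence $\mathrm{TV}(S(T),S(B)+S(U))\to0$.

Taking $D=\lceil cn^a\rceil$ with $c$ small finishes the proof. ■

## 5 Model Certification

We now give three tests for $k=1$. Each also rejects when more than $2\sigma n$ nodes are observed. This affects $B$ with probability $o(1)$, and it ensures that every passing tree has at most $4n$ nodes. An *$r$-path* is a downward path with $r$ edges.

**Width.** Two long paths from one node end on a common level. If many such pairs survive sampling, some level must be large.

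**Theorem 4** *Some valid test passes only trees of width at least $cn^\beta$ if $\sigma\ne1/b$, and at least $cn/\log^2n$ if $\sigma=1/b$.*

**Proof:** Let $Y$ count the ordered pairs of observed $r$-paths that share their first node and no other. A pair is determined by its two endpoints, so $EY\le\sigma^{2r+1}|T|\operatorname{width}(T)$.

In $B$, consider a node $v$ of height $r$. Let $N_v,N'_v$ be the numbers of leaves of $B$ in the clusters of its first two children. Then
$$Y\ge Y'=\sum_v\mathbf 1[v\text{ observed}]N_vN_v',\qquad EY'=\sigma^{2r+1}b^{h+r-2}.$$
Summing over last common ancestors gives $EN_v^2\le C(EN_v)^2\sum_{t<r}(\sigma b)^{-t}$. The $b^{h-r}$ terms of $Y'$ are independent, so
$$\frac{\operatorname{Var}Y'}{(EY')^2}\le Cb^{r-h}\Big(\sum_{t<r}(\sigma b)^{-t}\Big)^2.$$

Take the largest $r\le h$ for which the right side is at most $\varepsilon/8$. Then $b^r$ has order $n^\beta$ if $\sigma\ne1/b$, and order $n/\log^2n$ otherwise. Accept when $Y\ge\frac12\sigma^{2r+1}b^{h+r-2}$. Chebyshev's inequality shows that the test is valid. Markov's inequality shows that a passing tree has width at least $cb^r$. ■

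**Depth at low sample ratios.** Consider a forest with out-degrees at most $b$. Let $x_r(v)\in[0,1]$ be $b^{-r}$ times the number of descendants of $v$ at distance $r$. Define the *imbalance*
$$V=\sum_v\sum_{r=1}^jx_r(v)\big(1-x_r(v)\big).$$
It vanishes on $B$, and it controls depth.

**Lemma 4** *A forest with $N$ nodes and out-degrees at most $b$ has depth at most $j+Nb^{-j}+2bV$.*

**Proof:** Walk down from $v$, choosing one of $b$ child slots uniformly at each step and stopping if it is vacant. Let $\Lambda_v$ be the number of steps made, capped at $j$, and let $m(v)=E\Lambda_v$. For $r\le j$ we have $\Pr(\Lambda_v\ge r)=x_r(v)$. With $\Lambda'_v$ an independent copy,
$$E|\Lambda_v-m(v)|\le E|\Lambda_v-\Lambda_v'|=2\sum_{r=1}^jx_r(v)(1-x_r(v)).$$

The first step goes to a given child $w$ with probability $1/b$. The conditional mean of $\Lambda_v$ is then $1+m(w)-x_j(w)$. Hence
$$1+m(w)-m(v)\le x_j(w)+2b\sum_{r=1}^jx_r(v)(1-x_r(v)).$$
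Sum this along a longest path, and use $0\le m\le j$ and $\sum_wx_j(w)\le Nb^{-j}$. ■

For a node set $A$, put $I_A=\sigma^{-|A|}\mathbf 1[A\text{ is observed}]$. The Horvitz–Thompson estimator [8] of $V$ is
$$\hat V=\sum_{r=1}^j\Big(b^{-r}\sum_PI_P-b^{-2r}\sum_{(P,P')}I_{P\cup P'}\Big).$$
The inner sums run over $r$-paths and over ordered pairs of $r$-paths with the same first node. This estimator is unbiased and is a function of the sample. Put
$$\kappa_j=\sqrt n\sum_{r=1}^j(\sigma^2b^3)^{-r/2}.$$

**Theorem 5** *Let $\sigma<1/b$ and $1\le j\le h$. Some valid test passes only trees of depth at most $C(nb^{-j}+\kappa_j)$.*

**Proof:** Appendix A.1 shows that $\hat V$ has standard deviation at most $C\kappa_j$ on every forest with at most $4n$ nodes and out-degrees at most $b$. Reject if some observed out-degree exceeds $b$, or if $\hat V>C'\kappa_j$. For large $C'$ this test is valid.

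Let $T$ pass, and let $H$ be its set of nodes with more than $b$ children. Each node of $H$ causes rejection with probability at least $\sigma^{b+2}$. These events are independent for nodes whose depths have equal parity. Hence $|H|\le K$ for a constant $K$.

Choose a constant $d>b$ with $\Pr(\mathrm{Bin}(d,\sigma)\le b)\le1/(10K)$. With probability at least $0.4$, the test accepts and all nodes with more than $d$ children are missing.

Once those nodes are deleted, every node has at most $d^Kb^t$ descendants at distance $t$. Thus only $O(b^r)$ remaining $r$-paths, and $O(b^{2r})$ remaining pairs, meet $H$. Since $EI_A=1$, their total absolute contribution to $\hat V$ is at most $Cj$ with probability at least $0.9$.

The terms that avoid $H$ make up the estimator for the forest $T-H$. With probability at least $0.9$, it is within $C\kappa_j$ of $V(T-H)$.

These three events intersect, and $j=O(\kappa_j)$. So $V(T-H)\le C\kappa_j$. Deleting $H$ splits a longest path of $T$ into at most $K+1$ paths, and Lemma 4 bounds each of them. ■

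**Depth at high sample ratios.** When $\sigma b>1$, a long observed path in $B$ almost always has a side branch that reaches the leaves. A deep tree must contain long paths that go deeper than all their side branches.

**Theorem 6** *Let $\sigma>1/b$. Some valid test passes only trees of depth at most $Cn^{\log\sigma/\log\tau}\log n$.*

**Proof:** Let $\ell$ be the least integer with $n\tau^\ell\le\varepsilon/2$. Call an observed $\ell$-path from $v$ to $w$ *leading* if the cluster of $w$ reaches strictly deeper than the rest of the cluster of $v$. Reject if there is a leading path or a fragment of depth greater than $h$.

In $B$, a path can be leading only if none of its $(b-1)\ell$ side clusters reaches the leaves. Each side cluster independently fails to reach them with probability at most $\eta$. So the expected number of leading paths is at most $n\tau^\ell$, and the test is valid.

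Now let $v_0,\dots,v_D$ be a longest path from the root of $T$, and condition on all coins off this path. Let $Y_t\ge t$ be the greatest depth attained by $v_t$ and the clusters of its children off the path. Consider a window of $\ell+h+1$ consecutive indices.

If $Y_t>t+h$ for some $t$ in the window, observing $v_t$ causes rejection. Otherwise, the last value of $Y$ in the window exceeds the first $\ell$ values. The first maximizer $t$ of $Y$ in the window then has $\ell$ predecessors in the window, all with smaller values. Observing $v_{t-\ell},\dots,v_t$ creates a leading path.

Disjoint windows use disjoint coins. So $T$ is accepted with probability at most $(1-\sigma^{\ell+1})^{\lfloor D/(\ell+h+1)\rfloor}$. Passing forces $D\le C\sigma^{-\ell}\log n$, and $\sigma^{-\ell}=\Theta(n^{\log\sigma/\log\tau})$. ■

**Proof of Theorem 1:** Take $\delta=1/4$ in Section 4. The tree of Corollary 1 passes every valid test. For every valid test, some realization of the tree of Theorem 3 passes.

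For width, Theorem 4 gives the lower bounds. Corollary 1 gives the upper bound when $\sigma<1/b$. In all cases $W^*\le n$, since $B$ passes.

For the lower bounds on depth, use Corollary 1 when $\sigma\le b^{-3/2}$. Use Theorem 3 with $a=1/2$ when $\sigma<\sigma_*$, and with any fixed $a<\gamma$ when $\sigma\ge\sigma_*$.

For the upper bounds on depth, first let $\sigma<b^{-3/2}$ and take $j=\lfloor\beta h\rfloor$ in Theorem 5. Then $n(\sigma^2b)^j=\Theta(1)$, so both $\kappa_j$ and $nb^{-j}$ have order $n^{1-\beta}$. Taking $j=h$ gives $O(\sqrt n\log n)$ at $\sigma=b^{-3/2}$, and $O(\sqrt n)$ for $b^{-3/2}<\sigma<1/b$. The last bound extends to all larger $\sigma$ by subsampling the sample. Finally, Theorem 6 covers $\sigma\ge\sigma_*$. ■

## 6 Discussion and Conclusion

We asked how much a perfect fit to the $k$-tree model says about the complete cascade. For fixed $b$ and $\sigma$, our findings are as follows:

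- For influence cascades, the fit certifies the width up to a constant factor when $\sigma b>1$. When $\sigma b<1$, it certifies exactly the order $n^\beta$.
- For influence cascades, the fit never certifies logarithmic depth. The best exponent is $\gamma$, with transitions at $b^{-3/2}$ and $\sigma_*$.
- For every $k$ with $b\lambda<1$, everything above the bottom $\beta_kh+O(1)$ levels can be rearranged, keeping out-degree $b$, with arbitrarily small effect on the law of the sample.

These are asymptotic worst-case statements, and they do not conflict with the empirical accuracy reported in [12]. They show that a depth estimate, or a width estimate below the percolation threshold, rests on an assumption of balance that the sampled graph cannot confirm. Timestamps or user identities could supply further evidence, and our model does not include them.

Several questions remain open. For $k>1$ we proved only the impossibility half, and we do not know whether $\beta_k$ is optimal. For $k=1$, logarithmic gaps remain at $\sigma=1/b$ for width and at $\sigma=b^{-3/2}$ for depth, and a factor $n^{o(1)}$ remains for depth when $\sigma\ge\sigma_*$.
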